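# Exact density deflation on unknown manifolds at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation-deflation method of Horvat and Pfister recovers a density on a $d$-dimensional manifold in $\mathbb R^D$ from the density of noisy data. Its exactness theorem requires noise drawn in the normal spaces, hence a known manifold, and requires the noisy normal fibres not to overlap. We remove both requirements. We add Gaussian noise of arbitrary variance in one random $(D-d)$-dimensional subspace, chosen independently of the data. An explicit rule then returns the exact density at almost every point from finitely many derivatives of the inflated density. On a $C^{d+1}$ manifold, $d+1$ subspaces give exactness at every point. A variant uses no derivatives and needs only a $C^1$ manifold and a continuous density. We show that the number $d+1$ is optimal, and that no finite exact rule exists for isotropic Gaussian noise.

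**Keywords:** density estimation, low-dimensional manifolds, normalizing flows, Prony's method, generic projections

## 1. Introduction

Data that lie on a $d$-dimensional manifold $\mathcal X\subset\mathbb R^D$ have no Lebesgue density, so a normalizing flow (NF) cannot model them directly. Adding noise repairs this, but the flow then learns the noisy density $q$ in place of the density $p^*$ on the manifold.

Horvat and Pfister (2021a) found a case in which $p^*$ can be read off exactly. Suppose that $\mathcal X$ is $C^2$ and that the noise at $x$ lies in the normal space of $x$. Suppose also that almost every noisy point can come from only one point of $\mathcal X$, a condition they call $Q$-normal reachability. Their main theorem states that then
$$p^*(x)=q_{\rm n}(x)/q_{\rm n}(x|x),\tag{1}$$
where $q_{\rm n}$ is the inflated density and $q_{\rm n}(\cdot|x)$ is the noise density. Sampling this noise requires knowing the manifold, and reachability ties the size of the noise to its geometry. For unknown manifolds they use isotropic noise, which makes (1) an approximation.

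We show that exact deflation needs neither normal noise nor reachability. We add noise in one fixed subspace of dimension $D-d$. This creates two errors in (1): the subspace is tilted against the normal space, and other parts of the manifold leak into $q(x)$. Both errors can be computed from $q$ itself. Along a noise fibre, $q$ is a finite Gaussian mixture, so the component belonging to $x$ can be isolated. The way this component moves between fibres gives the tilt.

Our main result is Theorem 5, and Theorem 6 is its derivative-free version. Like (1), both are identities for the true inflated density. To our knowledge, they are the first finite, exact deflation rules for general manifolds in which the noise does not depend on the manifold.

**Notations.** We assume $1\le d<D$ and put $k=D-d$. The tangent and normal spaces at $x$ are $T_x$ and $N_x$, and $V$ is the volume measure of $\mathcal X$. We write $|\cdot|$ for the Euclidean norm and $|\mathbb S^d|$ for the volume of the unit $d$-sphere.

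## 2. Background and problem statement

Let $\mathcal X\subset\mathbb R^D$ be an embedded $d$-dimensional submanifold. It need not be compact, connected or of positive reach. We say that $\mathcal X$ is *of class $C^r$* if it is a $C^r$ submanifold and the closed set $\overline{\mathcal X}\setminus\mathcal X$ is covered by countably many $C^r$ submanifolds of dimension less than $d$. The second condition is void when $\mathcal X$ is a closed set, and it admits open pieces such as the Swiss roll.

Throughout, $\mathcal X$ is at least of class $C^1$, and $X$ is a random variable on $\mathcal X$ with a continuous density $p^*$ with respect to $V$.

**Problem 1.** Knowing only $d$ and $D$, choose one or several noises $\mathcal E$, independent of $X$ and of a prescribed scale $\sigma>0$. Find a rule that returns $p^*(x)$ exactly from finitely many values or derivatives of the densities of $\tilde X=X+\mathcal E$.

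**Remark 2.** Finiteness is what distinguishes this problem from deconvolution. The whole function $q$ determines $p^*$ for any Gaussian noise. What a trained flow supplies, however, is values and derivatives at individual points, and (1) needs only such information.

## 3. Methods

### 3.1 The Inflation step

Fix any $\sigma>0$. A *channel* consists of an orthogonal matrix $[W\,|\,A]$, with $W\in\mathbb R^{D\times d}$ and $A\in\mathbb R^{D\times k}$, and a cut-off $R\in(0,\infty]$. The value $R=\infty$ is allowed when $\mathcal X$ is bounded. A sample $x$ is inflated as follows:

1. draw $v\in\mathbb R^k$, independently of $x$, from $\pi(v)\propto e^{-|v|^2/2\sigma^2}\mathbf 1\{|v|<R\}$;
2. set $\tilde x=x+Av$.

The same $A$ is used for all samples. In a *random channel*, $[W\,|\,A]$ is Haar distributed, and $R$ is either $\infty$ or an independent random variable with a Lebesgue density on $(0,\infty)$. We denote the density of $\tilde X$ by $q$, and take its continuous version wherever there is one.

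### 3.2 The Deflation step

**Definition 3.** The *generators* of $x\in\mathcal X$ are the points of
$$\mathcal A(x)=\{y\in\overline{\mathcal X}: W^T(y-x)=0,\ |y-x|\le R\}.$$
We write $m(x)=\#\mathcal A(x)$. The channel is *regular at $x$* if every generator $y$ lies in $\mathcal X$, satisfies $|y-x|<R$, and is such that $W^T$ is injective on $T_y$.

Unlike reachability, regularity allows the fibres to overlap. We will see that it holds almost surely.

**Lemma 4.** *If the channel is regular at $x$, then $m=m(x)$ is finite. Near the generators, $\mathcal X$ consists of graphs $u\mapsto x+Wu+Ag_i(u)$, $0\le i<m$, with $g_0(0)=0$ and $a_i:=g_i(0)\ne0$ for $i\ge1$. For $(u,v)$ near $(0,0)$, and for all $v$ if $R=\infty$,*
$$q(x+Wu+Av)=\sum_{i=0}^{m-1}\rho_i(u)\,\pi(v-g_i(u)),\tag{2}$$
*where*
$$\rho_i(u)=p^*\big(x+Wu+Ag_i(u)\big)\sqrt{\det\big(I_d+J_{g_i}(u)^TJ_{g_i}(u)\big)}.$$

The deflation rule acts on
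$$F(u,v)=q(x+Wu+Av)/\pi(v).$$
For $e\in\mathbb R^k$, let $\partial_e$ be the derivative in $v$ along $e$.

1. Draw a random direction $e$ and put $\mu_j=\partial_e^jF(0,0)$.
2. Find the least $n\ge0$ for which $H_n=(\mu_{i+j+2})_{i,j=0}^n$ is singular. Take its kernel vector $b$ with $b_0=1$, and put $P(t)=\sum_{i=0}^n b_it^i$.
3. Put $G=P(\partial_e)^2F$. If $\Delta_vG(0,0)\ne0$, return to step 1.
4. If $G(0,0)=0$, output $0$. Otherwise output
$$\frac{G(0,0)}{\sqrt{\det(I_d+M^TM)}},\qquad M_{ab}=\frac{\sigma^2\,\partial_{u_b}\partial_{v_a}G(0,0)}{G(0,0)},\quad M\in\mathbb R^{k\times d}.\tag{3}$$

The rule uses only $x$, $q$ and the noise law. In particular, it is not told $m(x)$.

**Theorem 5.** *Let $\sigma>0$ be arbitrary.*

*(i) Let $\mathcal X$ be of class $C^2$, let $p^*$ be $C^1$, and let the channel be regular at $x$. Every $e$ outside a union of $m(x)-1$ hyperplanes passes step 3. For every $e$ that passes, the output is exactly $p^*(x)$. Only derivatives of $q$ at $x$ of order at most $2m(x)$ are used. If $p^*(x)>0$, the columns of $W+AM$ span $T_x$.*

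*(ii) For each $x$, a random channel is almost surely regular at $x$. Almost surely, it is regular at $V$-almost every $x$ and $\tilde X$ has a Lebesgue density.*

*(iii) Put $\ell=d$ if $\mathcal X$ is of class $C^{d+1}$, and $\ell=3d-1$ if it is only of class $C^2$. For finitely many independent random channels, almost surely there is no point of $\mathcal X$ at which more than $\ell$ of them fail to be regular.*

*(iv) If $\mathcal X$ is compact, $p^*>0$ and $R=\infty$, then a channel is regular at $x$ if and only if $\tilde X$ has a bounded density near $x$.*

The proof is in Appendix A.2. Under the smoothness assumptions of (i), a single random channel therefore solves Problem 1 almost everywhere. In the setting of (iv), $\ell+1$ channels solve it everywhere: at $x$, use any channel whose density is bounded near $x$. Outside that setting, run $2\ell+1$ channels in parallel and return the first value on which $\ell+1$ of them agree.

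With more channels, derivatives can be avoided. The next theorem uses only values of $q$, as (1) does, and it asks for less smoothness of the manifold than (1).

**Theorem 6.** *Let $\mathcal X$ be bounded and of class $C^1$, let $p^*$ be continuous, and let $\sigma>0$ and $R=\infty$. From one Haar-distributed orthonormal basis one can form $2dk-D+2$ channels with the following property. Almost surely, for $V$-almost every $x$ and almost every $e\in\mathbb R^k$, an explicit rule returns $p^*(x)$ exactly from the values*
$$q(x+jAe),\qquad 0\le j\le 2m(x),$$
*of these channels. If $\mathcal X$ is of class $C^2$ and $\ell$ is as in Theorem 5, then almost surely every $x\in\mathcal X$ has this property for at least one of $\ell+1$ independent bases.*

The rule is given in Appendix A.3. A learned density is only approximate, so we also record that the rule of Theorem 5 tolerates small errors.

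**Proposition 7.** *In Theorem 5(i), fix an $e$ that passes step 3. Suppose that the required derivatives of $q$ are known up to an error $\varepsilon$. Treat $\det H_n$, $\Delta_vG(0,0)$ and $G(0,0)$ as zero when their absolute value is at most $\sqrt\varepsilon$, and compute $b$ from the last $n$ rows of $H_nb=0$. Then the output is $p^*(x)+O(\varepsilon)$ as $\varepsilon\to0$.*

### 3.3 The choice of noise and the cost of deflation

Our method uses noise of rank exactly $k$, needs $d+1$ channels to cover every point, and takes derivatives of an order that grows with $m(x)$. Each of these features is necessary in the following sense.

**Proposition 8.**

*(i) Gaussian noise of rank less than $k$ gives $\tilde X$ no Lebesgue density. Now let $\mathcal X$ be $C^\infty$ and $p^*>0$. Take finitely many noises $\mathcal N(0,\Sigma_j)$ of rank greater than $k$, and a point $x$ with $T_x+\operatorname{range}\Sigma_j=\mathbb R^D$ for all $j$. For every finite $Y\subset\mathbb R^D$ and every $L\in\mathbb N$, there is a positive density $p'$ on $\mathcal X$ with $p'(x)\ne p^*(x)$, whose inflated laws differ from those of $p^*$ by smooth densities with all derivatives of order at most $L$ vanishing on $Y$.*

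*(ii) Let $\mathcal X=\mathbb S^d\subset\mathbb R^{d+1}\times\{0\}$ and $p^*>0$. For any $d$ channels with $R=\infty$, there is a point $x$ at which none is regular. Moreover, $p^*(x)$ is not determined by the germs of the inflated densities at any finite set of points where they are locally bounded.*

*(iii) For every channel with $R=\infty$ and every $L$, there are a compact smooth manifold, a regular point $x$ with $m(x)=2L+4$, and two smooth positive densities that differ at $x$, such that the inflated densities agree at $x$ up to order $L$.*

For isotropic noise, the condition on $x$ in (i) always holds. Hence no finite rule, even an adaptive one that knows $\mathcal X$, deflates isotropic Gaussian noise exactly.

The cost of our rule is governed by $m(x)$. Its mean does not depend on $D$.

**Proposition 9.** *For fixed $x$ and $R$, and Haar-distributed $[W\,|\,A]$,*
$$\mathbb E\,m(x)=1+\frac{2}{|\mathbb S^d|}\int_{\{y\in\mathcal X:\,0<|y-x|\le R\}}\frac{|\mathrm{pr}_{N_y}(y-x)|}{|y-x|^{d+1}}\,dV(y).\tag{4}$$
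*If $\mathcal X$ is a closed set of class $C^2$ with reach at least $\tau$, and $R\le\tau/\sqrt d$, then $\mathbb E\,m(x)\le1+\sqrt d\,R/\tau$.*

For example, if $R\le\tau/(4\sqrt d)$, a random channel has $m(x)=1$ with probability at least $3/4$. In that case $G=F$, and for $p^*(x)>0$ equation (3) becomes
$$p^*(x)=\frac{q(x)}{\pi(0)}\det(I_d+M^TM)^{-1/2},\qquad M_{ab}=\sigma^2\,\partial_{u_b}\partial_{v_a}\log q(x+Wu+Av)\big|_{u=0,\,v=0}.$$
If $A$ happens to span $N_x$, then $M=0$ and this is the formula (1).

## 4. Related work

The closest result is the theorem of Horvat and Pfister (2021a) recalled in (1). The survey of Loaiza-Ganem et al. (2024) notes that its normal noise is available only for known manifolds. Keegan and Ruthotto (2026) drop reachability for Gaussian normal noise on a known manifold and project the samples back. They prove exact recovery for linear manifolds and a total variation bound for curved ones.

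For unknown manifolds, Kim et al. (2020), Horvat and Pfister (2021b) and Loaiza-Ganem et al. (2022) train on isotropically perturbed data, while Brehmer and Cranmer (2020) learn a chart. Brosse and Dalalyan (2026) and Chen, Li and Yao (2026) give small-noise expansions of the isotropically inflated density and its derivatives. Proposition 8(i) shows that these cannot be turned into a finite exact formula for $p^*$ at a fixed $\sigma$. Consistent estimation on an unknown manifold with a vanishing bandwidth is known (Berenfeld and Hoffmann, 2021), and we do not improve its rates.

Our tools are classical. Steps 1 and 2 are the method of Prony (1795), in the operator form of Peter and Plonka (2013). Counting mixture components by Hankel determinants appears in Lindsay (1989). Prony-type methods have been used to recover planar domains (Batenkov, Golubyatnikov and Yomdin, 2012) and measures on algebraic varieties (Wageringel, 2022) from moments. Here they act on a single fibre, so $\mathcal X$ and $p^*$ need no parametric form. Reading the centre of a Gaussian from its score is Tweedie's formula (Efron, 2011). Theorem 5(iii) is a transversality argument in the tradition of Mather (1973). Proposition 9 combines Crofton's formula with the computation behind the monotonicity formula (Simon, 1983).

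## 5. Results on the circle

We compare the three kinds of noise in closed form on $\mathbb S^1\subset\mathbb R^2$, at $x=(\cos\alpha,\sin\alpha)$ and with $R=\infty$.

**Normal noise.** The antipode also generates $x$, so reachability fails for every $\sigma$. The right side of (1) equals $p^*(x)+e^{-2/\sigma^2}p^*(-x)$.

**Isotropic noise.** Even for uniform $p^*$, the rescaled density $\sqrt{2\pi}\,\sigma\,q(x)$ equals $p^*(x)\,(1+\sigma^2/8+O(\sigma^4))$.

**Noise in a fixed direction.** Take vertical noise, $p^*>0$ and $\sin\alpha\ne0$. The generators are $x$ and $x'=(\cos\alpha,-\sin\alpha)$, and
$$F(0,v)=\frac{p^*(x)+p^*(x')\,e^{-2\sin^2\alpha/\sigma^2}\,e^{\lambda v}}{|\sin\alpha|},\qquad\lambda=-\frac{2\sin\alpha}{\sigma^2}.$$
Step 2 finds $n=1$ and $P(t)=1-t/\lambda$, with $\lambda=\mu_3/\mu_2$. Then $G(0,0)=p^*(x)/|\sin\alpha|$ and $M=-\cot\alpha$. So (3) equals $p^*(x)$ for every $\sigma$, including noise much wider than the circle. A second channel covers the two points $(\pm1,0)$.

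## 6. Discussion

Exact deflation requires only the dimension of the manifold, and the noise level is free. The price is that the single evaluation in (1) becomes finitely many, and that exactness at every point needs several inflated densities. These can be modelled by one flow conditioned on the channel.

We prove no finite-sample guarantee for trained flows. The constant in Proposition 7 can be large when generators are close together or nearly tangent to the noise. Also, $q$ can be unbounded near irregular fibres, where a smooth flow can only approximate it. Turning the identities into error bounds for trained models is a natural next step.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

The set $\mathcal A(x)$ is closed and bounded. Near each of its points, $y\mapsto W^T(y-x)$ is a local diffeomorphism from $\mathcal X$ to $\mathbb R^d$. So $\mathcal A(x)$ is discrete, and hence finite. Write it as $\{y_0=x,y_1,\dots,y_{m-1}\}$.

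Choose disjoint neighbourhoods $O_i\subset\mathcal X$ of the $y_i$ that are mapped diffeomorphically onto a common ball around $0$. Then $O_i$ is the graph of a map $g_i$ as smooth as $\mathcal X$, and $|g_i(0)|=|y_i-x|<R$.

For $(u,v)$ near $(0,0)$, only points of $\bigcup_iO_i$ can be moved by the noise to $x+Wu+Av$. Otherwise there would be $(u_n,v_n)\to0$ and $z_n\in\mathcal X\setminus\bigcup_iO_i$ with $W^T(z_n-x)=u_n$ and $|A^T(z_n-x)-v_n|<R$. The $z_n$ are bounded, and any limit point lies in $\mathcal A(x)$. This contradicts $z_n\notin\bigcup_iO_i$. If $R=\infty$, boundedness comes from $\mathcal X$, and the argument holds for all $v$.

On $O_i$, the coordinate $u=W^T(X-x)$ has density $\rho_i$, by the area formula for graphs. Given $u$, the coordinate $A^T(\tilde X-x)$ has density $\pi(\cdot-g_i(u))$. Summing over $i$ gives (2). ∎

### A.2 Proof of Theorem 5

**Part (i).** Near $(0,0)$ the cut-off is inactive, so (2) gives
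$$F(u,v)=\sum_i c_i(u)\,e^{\langle v,g_i(u)\rangle/\sigma^2},\qquad c_i=\rho_i\,e^{-|g_i|^2/2\sigma^2}.\tag{5}$$
The $c_i$ are nonnegative and $C^1$. Put $\lambda_i(u)=\langle e,g_i(u)\rangle/\sigma^2$, so that $\mu_j=\sum_ic_i(0)\lambda_i(0)^j$. For a polynomial $B$ with coefficient vector $\beta\in\mathbb R^{n+1}$,
$$\beta^TH_n\beta=\sum_ic_i(0)\,\lambda_i(0)^2\,B(\lambda_i(0))^2.\tag{6}$$
Let $\Lambda$ be the set of nonzero values $\lambda_i(0)$ with $c_i(0)>0$. By (6), $H_n$ is positive semidefinite, and its kernel consists of the polynomials of degree at most $n$ that vanish on $\Lambda$. Step 2 therefore stops at $n=\#\Lambda\le m-1$, with
$$P(t)=\prod_{\lambda\in\Lambda}(1-t/\lambda).$$
It follows that
$$G(u,v)=\sum_iw_i(u)\,e^{\langle v,g_i(u)\rangle/\sigma^2},\qquad w_i(u)=c_i(u)P(\lambda_i(u))^2\ge0.$$
Hence $\Delta_vG(0,0)=\sigma^{-4}\sum_{i\ge1}w_i(0)|a_i|^2$, and step 3 is passed exactly when $w_i(0)=0$ for all $i\ge1$. This holds whenever $\langle e,a_i\rangle\ne0$ for all $i\ge1$, since then either $c_i(0)=0$ or $\lambda_i(0)\in\Lambda$.

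Assume that step 3 is passed. A nonnegative $C^1$ function has zero gradient at its zeros, so $\nabla w_i(0)=0$ for $i\ge1$. Since $g_0(0)=0$ and $P(0)=1$,
$$G(0,0)=\rho_0(0)=p^*(x)\sqrt{\det\big(I_d+J_{g_0}(0)^TJ_{g_0}(0)\big)}.$$
This vanishes exactly when $p^*(x)=0$. The map $u\mapsto\sigma^2\nabla_vG(u,0)=\sum_iw_i(u)g_i(u)$ has Jacobian $\rho_0(0)J_{g_0}(0)$ at $u=0$. So if $p^*(x)>0$, then $M=J_{g_0}(0)$. Thus (3) equals $p^*(x)$, and $W+AM$ spans $T_x$.

All derivatives used have order at most $2n+2\le2m$, and order at most one in $u$. They exist by (5).

**Setup for parts (ii) and (iii).** We use two results on a $C^r$ map $\Pi$, $r\ge1$, from an $a$-dimensional manifold to $\mathbb R^L$.

- (Sard, 1942.) If $r>\max(a-L,0)$, the set where $d\Pi$ is not onto has a Lebesgue-null image.
- (Federer, 1969, Theorem 3.4.3.) For an integer $0\le\nu<a$, the image of $\{\operatorname{rank}d\Pi\le\nu\}$ has zero Hausdorff measure in dimension $\nu+(a-\nu)/r$.

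Regularity depends on $W$ only through its column span. We may therefore replace $W$ by a standard Gaussian matrix $\Omega\in\mathbb R^{D\times d}$. The parameter $\theta=(\Omega,R)$ then has a Lebesgue density. If $R=\infty$, take $\theta=\Omega$ and omit type (b) below.

Let $f$ be a chart around $x$. If the channel is not regular at $x$, then one of the following systems $E(x,z,\theta)=0$ has a solution $z$.

| Type | Unknown $z$ | Equations | $\dim z$ | Number of equations |
|---|---|---|---|---|
| (a) | $y\ne x$ in one of the pieces covering $\overline{\mathcal X}\setminus\mathcal X$ | $\Omega^T(y-x)=0$ | $\le d-1$ | $d$ |
| (b) | $y\in\mathcal X\setminus\{x\}$ | $\Omega^T(y-x)=0$, $\lvert y-x\rvert-R=0$ | $d$ | $d+1$ |
| (c) | $s\in\mathbb S^{d-1}$ | $\Omega^TJ_f(f^{-1}(x))\,s=0$ | $d-1$ | $d$ |
| (d) | $y\in\mathcal X\setminus\{x\}$ | $\Omega^T(y-x)=0$ | $d$ | $d$ |

In type (d), the solution has the additional property that $\partial_zE=\Omega^T|_{T_y}$ is singular. We call these solutions *witnesses*.

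In every type, $\partial_zE$ fails to be onto at a witness. In every type, $\partial_\theta E$ is onto everywhere, because $\Omega^T$ is applied to a nonzero vector and $R$ enters only the last equation of (b). The set of $(x,\theta)$ at which regularity fails is a projection of a $\sigma$-compact set, so it is Borel.

**Part (ii).** Fix $x$, a type and, in type (a), a piece. The set $\{(z,\theta):E=0\}$ is a $C^1$ manifold of dimension at most $\dim\theta$. The projection to $\theta$ has a surjective differential at a point exactly when $\partial_zE$ is onto there. Witnesses are therefore critical points, and Sard's theorem shows that the corresponding $\theta$ form a null set. A countable union over types and pieces gives the first claim. Fubini's theorem then gives regularity at $V$-almost every $x$.

In particular, almost surely $W^T$ is a local diffeomorphism at $V$-almost every point of $\mathcal X$, so $W^T\tilde X=W^TX$ has a density. Given $X$, the vector $A^T\tilde X$ has a density as well. A null set in $\mathbb R^d\times\mathbb R^k$ has null sections over almost every point of $\mathbb R^d$. It therefore has probability zero under $(W^T\tilde X,A^T\tilde X)$.

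**Part (iii).** Take $\kappa$ channels. Fix a chart for $x$, a type for each channel, and the pieces for type (a). There are countably many such choices. Let $L$ be the total dimension of $(\theta_1,\dots,\theta_\kappa)$, and let $\kappa'$ be the number of channels of types (a)–(c).

The joint system $E=(E_1,\dots,E_\kappa)$ is a submersion. Its zero set $Z$ in the variables $(x,z_1,\dots,z_\kappa,\theta_1,\dots,\theta_\kappa)$ is thus a manifold, with
$$\dim Z\le L+d-\kappa'.$$
Let $\Pi:Z\to\mathbb R^L$ be the projection. Then $\ker d\Pi\cong\ker\partial_{(x,z)}E$, and $d\Pi$ is onto exactly when $\partial_{(x,z)}E$ is onto.

Let $\mathcal X$ be of class $C^{d+1}$, and let $\kappa=d+1$. If all the $z_j$ are witnesses, the block-diagonal matrix $\partial_zE$ has an image of codimension at least $d+1$. The variable $x$ adds only $d$ columns, so the point is critical for $\Pi$. There are two cases.

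- If $\kappa'=0$, then $\Pi$ is $C^{d+1}$ and $\dim Z=L+d$.
- If $\kappa'\ge1$, then $\Pi$ is at least $C^d$ and $\dim Z\le L+d-1$.

Sard's theorem applies in both. So almost surely no $d+1$ of the channels fail at a common point.

Now let $\mathcal X$ be of class $C^2$. If $3d$ channels fail at $x$, then $d+1$ of them have witnesses of types (a)–(c), or $2d$ of them have witnesses of type (d).

- In the first case, take $\kappa=\kappa'=d+1$. Then $Z$ is $C^1$ with $\dim Z<L$, so its image is null.
- In the second case, take $\kappa=2d$ and $\kappa'=0$. Then $Z$ is $C^2$ of dimension $L+d$. Each witness contributes an independent kernel vector, so $\operatorname{rank}d\Pi\le L-d$ at the points in question. By Federer's theorem, their image has zero Hausdorff measure in dimension $(L-d)+2d/2=L$.

**Part (iv).** If the channel is regular at $x$, then (2) shows that $q$ is bounded near $x$. If it is not, then, since $\mathcal X$ is compact and $R=\infty$, there is a generator $y$ such that $W^T$ is not injective on $T_y$. The following lemma completes the proof. ∎

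**Lemma 10.** *Let $R=\infty$. Suppose that $p^*(y)>0$ and that $W^T$ is not injective on $T_y$. Then $\tilde X$ has no bounded density near any point $z$ with $W^Tz=W^Ty$.*

*Proof.* Fix $\eta>0$ and let
$$C_\delta=\{\tilde x:|W^T(\tilde x-z)|<\delta,\ |A^T(\tilde x-z)|<\eta\}.$$
Its volume is a constant times $\delta^d$. Take a chart $f$ with $f(0)=y$ on a small ball $B$, and put $\Phi=W^T(f-y)$.

On $B$, the density of $X$ in this chart is bounded below. So is the conditional probability of the second inequality defining $C_\delta$. Hence there is a $c>0$ with
$$\delta^{-d}\,\mathbb P(\tilde X\in C_\delta)\ge c\operatorname{vol}\{s\in\delta^{-1}B:|\Phi(\delta s)|<\delta\}.$$
By Fatou's lemma, the lower limit of the right side as $\delta\to0$ is at least $c\operatorname{vol}\{s:|J_\Phi(0)s|<1\}$. This is infinite because $J_\Phi(0)$ is singular. Since $\eta$ is arbitrary, the claim follows. ∎

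### A.3 Proof of Theorem 6

For a $d$-element set $I\subset\{1,\dots,D\}$, let $W_I$ consist of the basis vectors indexed by $I$, and $A_I$ of the others. Each such pair is a random channel. We use $I_0=\{1,\dots,d\}$ and
$$I_{ab}=(I_0\setminus\{b\})\cup\{d+a\}\qquad(1\le a\le k,\ 1\le b\le d),$$
$$I'_{ab}=(I_0\setminus\{1,b\})\cup\{d+1,d+a\}\qquad(2\le a\le k,\ 2\le b\le d).$$
These are $1+dk+(d-1)(k-1)=2dk-D+2$ channels. By Theorem 5(ii), almost surely they are all regular at $V$-almost every $x$. Fix such an $x$.

**Isolating the component of $x$.** In each channel, run steps 1 and 2 with $\partial_e$ replaced by the difference operator $h\mapsto h(\cdot+e)-h$. Equation (5) now holds for all $v$, so
$$\mu_j=\sum_ic_i(0)\lambda_i^j,\qquad\lambda_i=e^{\langle e,g_i(0)\rangle/\sigma^2}-1.$$
We have $\lambda_0=0$, and for almost every $e$ all other $\lambda_i$ are nonzero. The argument following (6) applies unchanged. It gives $n\le m-1$ and
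$$\rho_I:=\sum_{j=0}^nb_j\mu_j=\sum_ic_i(0)P(\lambda_i)=\rho_0(0).$$
Only the values $q(x+jAe)$ with $0\le j\le2n+2$ are used. If $T$ is an orthonormal basis matrix of $T_x$, then Lemma 4 gives
$$\rho_I=p^*(x)/|\det(W_I^TT)|.$$
If $\rho_{I_0}=0$, we output $0$.

**Recovering the tilt.** Otherwise, let $M=J_{g_0}(0)$ for the channel $I_0$. In the chosen basis, $T_x$ is spanned by the columns of $\binom{I_d}{M}$. So $\rho_{I_0}/\rho_I$ is the absolute value of the minor of this matrix with rows $I$. We therefore know
$$s_{ab}:=\frac{\rho_{I_0}}{\rho_{I_{ab}}}=|M_{ab}|>0,\qquad t_{ab}:=\frac{\rho_{I_0}}{\rho_{I'_{ab}}}=|M_{11}M_{ab}-M_{1b}M_{a1}|.$$
Changing the signs of rows and columns of $M$ affects neither these numbers nor $\det(I_d+M^TM)$. Let $\hat M$ be obtained by such changes so that its first row and first column are positive. Then $\hat M_{ab}=s_{ab}$ if $a=1$ or $b=1$. For the other entries, expanding $t_{ab}^2$ gives
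$$\hat M_{ab}=\frac{s_{11}^2s_{ab}^2+s_{1b}^2s_{a1}^2-t_{ab}^2}{2s_{11}s_{1b}s_{a1}}.$$
We output
$$\rho_{I_0}\det(I_d+\hat M^T\hat M)^{-1/2}=p^*(x).$$

Finally, suppose that each of $\ell+1$ independent bases has a channel that is not regular at $x$. Then one of finitely many $(\ell+1)$-tuples of independent random channels fails at a common point. By Theorem 5(iii), this has probability zero. ∎

### A.4 Proof of Proposition 7

The derivatives of $F$ depend linearly on those of $q$, so they are known up to $O(\varepsilon)$. By (6), $\det H_j>0$ for $j<n$ and $\det H_n=0$. For small $\varepsilon$, the threshold therefore selects the correct $n$.

By (6), the matrix $(\mu_{i+j+2})_{i,j=1}^n$ is positive definite, because no nonzero polynomial of degree at most $n$ vanishes on $\Lambda\cup\{0\}$. Hence $b$, and with it the required derivatives of $G$, are computed up to $O(\varepsilon)$. The tests in steps 3 and 4 are then decided correctly for small $\varepsilon$. Finally, (3) is a smooth function of these derivatives wherever $G(0,0)>0$. ∎

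### A.5 Proof of Proposition 8

**Part (i).** If the rank is less than $k$, then $\tilde X$ lies in a $C^1$ image of a manifold of dimension less than $D$. This is a null set.

For ranks greater than $k$, let $A_j$ and $W_j$ be orthonormal bases of $\operatorname{range}\Sigma_j$ and of its orthogonal complement. Let $\pi_j$ be the noise density in the coordinates $A_j$. The matrix $W_j$ has $d_j<d$ columns, possibly none, and $W_j^T$ maps $T_x$ onto $\mathbb R^{d_j}$.

Choose $\xi\in\mathbb R^D$ orthogonal to none of the nonzero spaces $T_x\cap\operatorname{range}\Sigma_j$. On a small neighbourhood $O$ of $x$ there are charts $\psi_j(u,z)$, with $z\in\mathbb R^{d-d_j}$, such that
$$W_j^T\psi_j(u,z)=u,\qquad\nabla_z\langle\xi,\psi_j\rangle\ne0.$$
For $h\in C_c^\infty(O)$, inflating the signed measure $h\,dV$ gives the smooth density
$$Q_jh(W_ju+A_jw)=\int h(\psi_j)\,\pi_j(w-A_j^T\psi_j)\sqrt{\det(J_{\psi_j}^TJ_{\psi_j})}\;dz.$$

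Consider the finitely many linear functionals $h\mapsto\int h\,dV$ and $h\mapsto\partial^\gamma Q_jh(y)$, for $y\in Y$ and $|\gamma|\le L$. Take
$$h_t=\chi\cos\big(t\langle\xi,\cdot-x\rangle\big),\qquad\chi\in C_c^\infty(O),\quad\chi(x)=1.$$
On $h_t$, each functional is a sum of oscillatory integrals with smooth, compactly supported amplitudes, multiplied by powers of $t$ of degree at most $L$. The phase has no stationary point in $z$. Integrating by parts $L+1$ times shows that every functional tends to $0$ as $t\to\infty$.

Since $h_t(x)=1$, evaluation at $x$ is not a linear combination of these functionals. Hence their common kernel contains an $h$ with $h(x)\ne0$. Take $p'=p^*+\varepsilon h$ with $\varepsilon>0$ small.

**Part (ii).** Since $k+(d+1)>D$, the span of $A_j$ contains a nonzero vector $t_j\in\mathbb R^{d+1}\times\{0\}$. Choose $x\in\mathbb S^d$ orthogonal to $t_1,\dots,t_d$. Then $t_j\in T_x$ and $W_j^Tt_j=0$, so no channel is regular at $x$.

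By Lemma 10, any point $y$ near which channel $j$ has a bounded density satisfies $W_j^Ty\ne W_j^Tx$. Inflation preserves the coordinate $W_j^T$. Given finitely many such points, we can thus change $p^*$ in a small neighbourhood of $x$, keeping its total mass and altering $p^*(x)$, without changing any of the germs.

**Part (iii).** Fix a unit vector $e\in\mathbb R^k$. In $\operatorname{span}(W)\oplus\mathbb RAe$, take the smooth boundary $S$ of a convex body of width less than $1$ in the direction $Ae$. Choose it to contain a disc around $0$ in $\operatorname{span}(W)$, and to meet the line $\mathbb RAe$ transversally in two points.

Let $\mathcal X=\bigcup_{j=0}^{L+1}(S+jAe)$ and $x=0$. The channel is regular at $x$, and $m(x)=2L+4$. Let $\chi$ be smooth and supported in the disc, with $\chi(0)=1$ and $\int\chi=0$. On the $j$-th copy of the disc, add
$$\varepsilon(-1)^j\binom{L+1}{j}e^{j^2/2\sigma^2}\chi(u)$$
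to the uniform density. For small $\varepsilon>0$ the result is a positive density, and its value at $x$ has changed by $\varepsilon$. The inflated density changes by
$$\varepsilon\,\chi(u)\,\pi(v)\big(1-e^{\langle v,e\rangle/\sigma^2}\big)^{L+1},$$
whose derivatives of order at most $L$ vanish at $x$. ∎

### A.6 Proof of Proposition 9

Put $r=|y-x|$, $\omega(y)=(y-x)/r$ and $s=|\mathrm{pr}_{N_y}\omega(y)|$. By the proof of Theorem 5(ii), almost surely no generator lies outside $\mathcal X$. The generators other than $x$ are then the points of $\mathcal X$ with $0<r\le R$ and $\omega(y)\in\operatorname{span}(A)$.

The spherical Crofton formula (Federer, 1969, 3.2.48) states that a uniformly random subspace of codimension $d$ meets a $d$-rectifiable set $S\subset\mathbb S^{D-1}$ in $2\mathcal H^d(S)/|\mathbb S^d|$ points on average. The differential of $\omega$ on $T_y$ has the singular value $1/r$ with multiplicity $d-1$, and one further singular value $s/r$. Its Jacobian is thus $s/r^d$. Counting preimages with the area formula gives (4).

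Now let the reach be at least $\tau$. By Federer (1959, Theorem 4.18),
$$\operatorname{dist}(y'-y,T_y)\le|y'-y|^2/2\tau\qquad\text{for all }y,y'\in\mathcal X.$$
This gives $s\le r/2\tau$. It also bounds the normal curvatures by $1/\tau$, so the trace $H$ of the second fundamental form satisfies $|H|\le d/\tau$.

Put $K=\int_{r\le R}r^{1-d}\,dV$, which is finite. The vector field $Y=(R-r)(y-x)/r^d$ has tangential divergence
$$\operatorname{div}_{\mathcal X}Y=d(R-r)s^2r^{-d}-(1-s^2)r^{1-d}.$$
Since $s\le1/2$ for $r\le R$, the function $r$ has no critical point in $\{0<r\le R\}$. Apply the divergence theorem on $\{\delta\le r\le R\}$. The outer boundary term vanishes, and the inner one tends to $-R|\mathbb S^{d-1}|$ as $\delta\to0$. This yields
$$\int_{r\le R}(1-s^2)\,r^{1-d}\,dV=R\,|\mathbb S^{d-1}|+\int_{r\le R}(R-r)\,r^{-d}\big(d\,s^2+\langle H,y-x\rangle\big)\,dV.$$
The left side is at least $3K/4$. Since $H$ is normal, the bracket on the right is at most $3dr^2/4\tau^2$. With $(R-r)r\le R^2/4$ and $dR^2\le\tau^2$, the last integral is at most $3K/16$. Hence $K\le\frac{16}{9}R\,|\mathbb S^{d-1}|$.

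Finally,
$$\frac{|\mathbb S^{d-1}|}{|\mathbb S^d|}=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\le\sqrt{\frac d{2\pi}},$$
so (4) gives
$$\mathbb E\,m(x)-1\le\frac{K}{\tau\,|\mathbb S^d|}\le\frac{16}{9}\sqrt{\frac d{2\pi}}\;\frac R\tau\le\sqrt d\,\frac R\tau.\qquad∎$$
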